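\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cabin}{{\tt Cabin}\xspace}
\newcommand{\cham}{{\tt Cham}\xspace}
\newcommand{\capar}{{\tt Capar}\xspace}

\title{Optimal Binary Embedding of Sparse Categorical Data\\ with Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verma, Pratap and Bera compress categorical vectors with at most $s$ non-missing features to $\Theta(s^{3/2}\sqrt L)$ bits, where $L=\ln(1/\delta)$. A non-linear estimator then recovers a Hamming distance to within $O(\sqrt{sL})$ with probability $1-\delta$. We obtain the same accuracy with $O(s^{3/2}/\sqrt L)$ bits and a stronger conclusion: the estimate is a fixed multiple of the Hamming distance between the sketches. More generally, for every additive error $\Delta$ from $1$ to a constant fraction of $s$, and every $\delta$ below an absolute constant, we show that the optimal dimension of such an embedding is
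\[
\Theta\Big(\min\Big\{\frac{s^2}{\Delta},\frac{s^3L}{\Delta^3}\Big\}+\frac{s^2L}{\Delta^2}\Big).
\]
The upper bound is attained by a one-pass binary sketch. The lower bound holds for every data-independent random map into $\ell_1$, including non-linear maps with real coordinates.
\end{abstract}

\section{Introduction}

Categorical records often have a huge number of possible attributes, of which only a few are present. We write such a record as $u\in\{0,1,\ldots,c\}^n$, with $0$ marking a missing attribute, and call the number $|u|$ of non-zero entries its \emph{density}. Records are compared by the Hamming distance
\[
HD(u,v)=|\{i:u_i\ne v_i\}|.
\]

Verma, Pratap and Bera~\cite{VPB} introduced a binary sketch, \cabin, for vectors of density at most $s$, together with a distance estimator, \cham. One of their reasons for asking for binary sketches is that an algorithm written for Hamming distance could then be run on the sketches unchanged. Their main theorem, however, is about the output of \cham, which is a non-linear function of the sketches. The later and shorter sketch of~\cite{FSketch} also has a non-linear estimator. This matters when distances are added, as in the cost of a clustering, because a non-linear transformation does not commute with sums. We study the stronger guarantee under which no transformation is needed.

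\paragraph{Problem statement:} Given $s$, an additive error $\Delta$ and a failure probability $\delta$, find the least dimension of an embedding of the following kind.

\begin{definition}
A random map $F$ from $\{u\in\{0,\ldots,c\}^n:|u|\le s\}$ to $\mathbb R^d$ is a \emph{$(\Delta,\delta)$-embedding} if, for every fixed $u,v$,
\[
\Pr\Big[\big|\,\|F(u)-F(v)\|_1-HD(u,v)\big|>\Delta\Big]\le\delta .
\]
It is \emph{binary} if $F$ is a fixed positive multiple of a map into $\{0,1\}^d$.
\end{definition}

\paragraph{Our results:} We solve this problem up to an absolute constant. Put $L=\ln(1/\delta)$ and
\begin{equation}\label{eq:dstar}
d^*=\min\Big\{\frac{s^2}{\Delta},\frac{s^3L}{\Delta^3}\Big\}+\frac{s^2L}{\Delta^2}.
\end{equation}
For $\Delta\le s$, this has order $s^2L/\Delta^2$ when $\Delta\le L$, order $s^2/\Delta$ when $L\le\Delta\le\sqrt{sL}$, and order $s^3L/\Delta^3$ when $\Delta\ge\sqrt{sL}$.

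\begin{itemize}
\item \textbf{A stronger guarantee in fewer dimensions:} The main theorem of~\cite{VPB} has error $11\sqrt{s\ln(7/\delta)}$ in dimension $s^{3/2}\sqrt{\ln(6/\delta)/2}$. Our sketch \capar is a binary embedding with the same error in dimension at most $\lceil0.68\,s^{3/2}/\sqrt{\ln(7/\delta)}\,\rceil$. The bound on the expected number of ones falls from $|u|/2$ to $0.15|u|$.
\item \textbf{Every accuracy:} For all $1\le\Delta\le s$ and $\delta\le1/2$, \capar has dimension $O(d^*)$, independently of $n$ and $c$.
\item \textbf{Optimality:} Every $(\Delta,\delta)$-embedding needs $\Omega(d^*)$ coordinates, even on binary inputs. Non-linear maps, weighted coordinates and real numbers of unlimited precision save at most a constant factor.
\end{itemize}

The construction combines known hashing ideas, which we credit below. The main new contribution is the lower bound. We first show that an arbitrary embedding, on most inputs and up to error $O(\Delta)$, superimposes fixed codewords of the individual features. We then show that these codewords must be spread over many coordinates and must rarely overlap.

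\paragraph{Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}:} \emph{If $n$ is large and $\delta$ and $\Delta/s$ are below absolute constants, then the least dimension of a $(\Delta,\delta)$-embedding is $\Theta(d^*)$, and a binary embedding attains it.}

\paragraph{Organisation of the paper:} Section~\ref{sec:related} compares our results with earlier work. Section~\ref{sec:background} recalls the theorem of~\cite{VPB} and the tools we need. Section~\ref{sec:upper} describes and analyses \capar, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:related}

Sketches with unrestricted estimators can be shorter than embeddings. \cabin is built on BinSketch~\cite{BinSketch}. Its successor FSketch~\cite{FSketch} achieves error $O(\sqrt{sL})$ with $O(s)$ symbols from a prime field, by inverting an exponential relation between the original and the sketched distances. The Odd Sketch~\cite{Odd} uses the same principle for sets, with parity bits. We do not improve the length of such sketches. Our lower bound shows that their non-linear step is essential: without it, the dimension at constant $\delta$ rises from $O(s)$ to $\Theta(s^{3/2})$. In particular, communication lower bounds such as the one for Gap-Hamming-Distance~\cite{CR}, which apply to all estimators, cannot by themselves give our result.

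Among embeddings, the closest construction is the parity scheme BCS of Kulkarni and Pratap~\cite{BCS} for binary data. In our notation its stated dimension is $O(s^2)$ when $\Delta$ exceeds a constant multiple of $L$, and $O(s^2L^2)$ otherwise. We take parity hashing and the replication of features from that work. Sparse random parities go back to Kushilevitz, Ostrovsky and Rabani~\cite{KOR}; see~\cite{BG} for related embeddings of a bounded range of distances. Parts of our upper bound are implicit in these analyses. For example, if the dimension of FSketch is raised to order $s^{3/2}/\sqrt L$, its mean and concentration bounds give error $O(\sqrt{sL})$ with a linear estimator. These analyses do not say whether some other map could do better.

The lower bounds for dimension reduction in $\ell_1$ in~\cite{BC,ACNN} concern multiplicative distortion on recursively constructed metrics. For sparse real vectors, Silwal, Woodruff and Zhang~\cite{SWZ} prove that the $O(s^2)$ birthday bound for exactly preserving most norms is optimal for oblivious linear maps and for a class of smooth maps. We know of no earlier tight bound for additive error and arbitrary maps.

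Our proof borrows from property testing. It uses the self-correction argument of Blum, Luby and Rubinfeld~\cite{BLR}. The plan of testing linearity on subcubes and then gluing the subcubes comes from direct sum testing~\cite{DDGKS,DG}. Gluing by majority is familiar from agreement testing~\cite{DFH}, and we also use the standard device of pruning an expander. Here the local views agree only up to $O(\Delta)$, and we cannot afford an additional loss of $\delta s$. We therefore prove the required statements directly.

\section{Background}\label{sec:background}

\subsection{Revisiting \cabin and \cham}

\cabin replaces each category by a random bit, hashes the attributes into $d$ buckets, and stores the OR of each bucket.

\begin{theorem}[Main theorem of~\cite{VPB}]\label{thm:old}
Let $d=s\sqrt{\frac s2\ln\frac6\delta}$ and $|u|,|v|\le s$, where $\delta$ is small. With probability at least $1-\delta$, the output of \cham on the \cabin sketches of $u$ and $v$ is within $11\sqrt{s\ln(7/\delta)}$ of $HD(u,v)$.
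\end{theorem}

This should be read with an independent category map for each attribute, as its proof assumes. With the single map in the printed algorithm, a vector whose non-zero entries all equal $1$ has the same sketch as the zero vector with probability $1/2$. Our proofs do not use Theorem~\ref{thm:old}. Errors $\Delta\ge s$ are trivial in its setting, since the constant estimate $s$ achieves them.

\subsection{Tools}

We write $[k]=\{1,\ldots,k\}$ and use $\oplus$ for symmetric difference and for addition modulo $2$. For $x\in[n]^k$, the tuple $x^{(\rho)}$ is obtained by independently retaining each entry with probability $\rho$ and otherwise resampling it uniformly.

\begin{fact}[Linearity test~\cite{BLR,BCHKS}]\label{f:blr}
For every $\phi:2^{[s]}\to\{0,1\}$ there is $I\subseteq[s]$ such that, for independent uniform $S,T\subseteq[s]$,
\[
\Pr[\phi(S)\ne|S\cap I|\bmod2]\le\Pr[\phi(S)\oplus\phi(T)\ne\phi(S\oplus T)].
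\]
\end{fact}

\begin{fact}[Spectral gap of resampling; see~{\cite[Chapter 8]{OD}}]\label{f:gap}
If $x$ is uniform in $[n]^k$ and $\Pr[x\in U]=a$, then $\Pr[x\in U,\ x^{(\rho)}\notin U]\ge(1-\rho)a(1-a)$.
\end{fact}

\begin{fact}\label{f:kl}
Let $\KL(y)$ denote the relative entropy of a random $y\in[n]^s$ with respect to the uniform distribution. Then $\KL(y^{(\rho)})\le\rho\,\KL(y)$. If an event has probability at least $1/2$ for $y$ and at most $\beta$ for the uniform distribution, then $\KL(y)\ge\frac12\ln\frac1{4\beta}$.
\end{fact}

The first assertion follows from convexity and Shearer's inequality~\cite{CFGS}, by which the retained entries carry on average at least a $\rho$ fraction of the entropy of $y$. The second is data processing applied to the indicator of the event.

\begin{fact}[Montgomery-Smith~\cite{MS}]\label{f:ms}
For $a\in\mathbb R^s$ and $r>0$, let $\mathcal K(a,r)=\min\{\|a'\|_1+r\|a''\|_2:a=a'+a''\}$. There is an absolute constant $C_1$ such that, for independent uniform signs $\sigma_i$,
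\[
\Pr\Big[\sum_i\sigma_ia_i\ge\mathcal K(a,r)/C_1\Big]\ge e^{-C_1r^2}/C_1 .
\]
\end{fact}

\section{\capar{} -- algorithm and analysis}\label{sec:upper}

Let $1\le\Delta\le s$ and $0<\delta\le1/2$. Set
\[
L'=\ln\frac3\delta,\quad p=\min\Big\{1,\frac{9sL'}{\Delta^2}\Big\},\quad t=\Big\lceil\frac{4L'}\Delta\Big\rceil,\quad\kappa=pt,\quad d=\Big\lceil\frac{100\kappa s^2}\Delta\Big\rceil .
\]
If $p<1$, then $\Delta>9L'$ and $t=1$. Considering $p<1$ and $p=1$ separately gives
\begin{equation}\label{eq:kappa}
4L'/\Delta\le\kappa\le p+4L'/\Delta .
\end{equation}
A \emph{token} is an element of $[n]\times\{0,\ldots,c\}\times[t]$. The sketch uses two random mappings on tokens, all of whose values are independent:
\begin{enumerate}
\item a sampling map $\psi$, equal to $1$ with probability $p$ and to $0$ otherwise;
\item a bucket map $\pi$, uniform in $[d]$.
\end{enumerate}
Algorithm~\ref{alg} first turns a vector into a set of tokens and then records the parity of each bucket.

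\begin{algorithm}[ht]
\caption{Embedding a categorical vector}\label{alg}
\begin{algorithmic}[1]
\Function{\capar}{$u$}
\State $T(u)=\{(i,a,r):u_i\ne0,\ a\in\{0,u_i\},\ r\in[t],\ \psi(i,a,r)=1\}$
\State $\tilde u=0^d$
\ForAll{$\tau\in T(u)$} flip bit $\pi(\tau)$ of $\tilde u$
\EndFor
\State \Return $\tilde u$
\EndFunction
\end{algorithmic}
\end{algorithm}

Fix $u,v$ of density at most $s$. Put $h=HD(u,v)\le2s$ and $N=|T(u)\oplus T(v)|$. We analyse the two stages in turn.

\begin{lemma}\label{lem:sample}
$\Pr[\,|N-2\kappa h|>\kappa\Delta\,]\le2\delta/3$.
\end{lemma}
\begin{proof}
Before sampling, each attribute with $u_i\ne v_i$ contributes exactly $2t$ tokens to the symmetric difference, whether or not one of its two values is missing. The other attributes contribute none. Hence $N$ is binomial with parameters $2th$ and $p$. If $p=1$, then $N=2\kappa h$. Otherwise $t=1$, the variance is at most $4sp$, and Bernstein's inequality bounds the probability by
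\[
2\exp\Big(-\frac{p^2\Delta^2}{8sp+2p\Delta/3}\Big)\le2\exp\Big(-\frac{p\Delta^2}{9s}\Big)=2\delta/3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hash}
For every $\psi$ with $N\le5\kappa s$, we have $\Pr_\pi[\,|HD(\tilde u,\tilde v)-N|>\kappa\Delta\,]\le\delta/3$.
\end{lemma}
\begin{proof}
Insert the $N$ tokens one at a time, and let $Y$ count those that land in a bucket of odd load. Then $HD(\tilde u,\tilde v)=N-2Y$. Given the past, the $k$-th token is counted with probability at most $(k-1)/d$. These bounds sum to at most $N^2/(2d)\le m:=\kappa\Delta/8$. Thus $\E\,4^Y\le e^{3m}$, and by~\eqref{eq:kappa},
\[
\Pr[Y\ge4m]\le e^{-(4\ln4-3)m}\le e^{-\kappa\Delta/4}\le\delta/3.\qedhere
\]
\end{proof}

Outside the event in Lemma~\ref{lem:sample} we have $N\le5\kappa s$. The two lemmas therefore give $|HD(\tilde u,\tilde v)-2\kappa h|\le2\kappa\Delta$ with probability at least $1-\delta$. By~\eqref{eq:kappa}, $d=O(d^*)$. Finally, $\tilde u$ has at most $|T(u)|$ ones. We have proved the following.

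\begin{theorem}\label{thm:upper}
For all $n,c\ge1$, $1\le\Delta\le s$ and $0<\delta\le1/2$, \capar has dimension $O(d^*)$. For all $u,v$ of density at most $s$,
\[
\Pr\Big[\Big|\frac{HD(\tilde u,\tilde v)}{2\kappa}-HD(u,v)\Big|>\Delta\Big]\le\delta,\qquad\E|\tilde u|\le2\kappa|u| .
\]
\end{theorem}

At the accuracy of Theorem~\ref{thm:old} we have $\kappa=p\le9/121$, which gives the comparison in the introduction.

\begin{corollary}\label{cor}
If $\Delta=11\sqrt{s\ln(7/\delta)}\le s$, then \capar gives a binary $(\Delta,\delta)$-embedding with $d\le\lceil0.68\,s^{3/2}/\sqrt{\ln(7/\delta)}\,\rceil$ and $\E|\tilde u|\le0.15|u|$.
\end{corollary}

\noindent\textbf{Computational complexity of \capar:} Starting from a zeroed array, the sketch is built in one pass with $O(t|u|)$ hash evaluations. Inserting, deleting or changing an attribute flips at most $4t$ bits. In Corollary~\ref{cor}, $t=1$.

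\section{Optimality of the dimension}\label{sec:lower}

Let $F$ be any $(\Delta,\delta)$-embedding into $\mathbb R^d$. We use only its values on binary inputs. We assume that $\Delta\ge1$, that $n\ge6\delta^{-1/\Delta}s^2/\Delta$, and that $\delta$ and $\Delta/s$ are below sufficiently small absolute constants. The constants in $O(\cdot)$ are absolute and do not grow when these two thresholds are lowered.

\subsection{Fixing the embedding}

Subtract $F(0)$ and split each coordinate into its positive and negative parts. This preserves distances, so we may assume that $F(0)=0$ and that $F$ has $2d$ non-negative coordinates. Identify $F(u)$ with the region
\[
\{(j,\tau):j\in[2d],\ 0<\tau\le F_j(u)\},
\]
and call $\{j\}\times(0,\infty)$ \emph{column} $j$. Write $\|A\|$ for the total length of a region $A$. The $\ell_1$ distance between two images is then $\|F(u)\oplus F(v)\|$. We write $A\approx B$ for $\|A\oplus B\|=O(\Delta)$.

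Let $x,y$ be independent and uniform in $[n]^s$, and let $z=(x,y)$. For $P\subseteq[2s]$ with $|P|\le s$, let $F(z_P)$ be the image of the indicator vector of $\{z_i:i\in P\}$. We use $F(x_P)$, $F(x)$ and $F(y)$ in the same sense. Call a pair $(P,Q)$ \emph{accurate} if
\[
\big|\,\|F(z_P)\oplus F(z_Q)\|-|P\oplus Q|\,\big|\le3\Delta .
\]
Given the earlier entries, $z_k$ repeats one of them with probability at most $(k-1)/n$. By the Chernoff bound, there are $\Delta$ or more repeats with probability at most $(2es^2/(n\Delta))^\Delta\le\delta$. Otherwise at most $2\Delta$ indices share their value with another index, and the distance between the two inputs is within $2\Delta$ of $|P\oplus Q|$. So a fixed pair is inaccurate with probability at most $2\delta$.

Let $S_1,S_2,S_3$ be independent uniform subsets of $[s]$, and let $\mathcal A$ consist of their $256$ Boolean combinations. We use two tests.
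\begin{itemize}
\item The \emph{cube test} passes if all pairs from $\mathcal A$ are accurate.
\item The \emph{pair test} passes if the three pairs from $\emptyset$, $[s]$ and $[2s]\setminus[s]$ are accurate.
\end{itemize}
Their failure probabilities sum to at most $2\delta\big(\binom{256}2+3\big)\le2^{16}\delta$. Fix a realisation of $F$ for which this bound holds. Its images generate a finite algebra of regions, in which we make all pointwise choices.

Put $\beta=2^8\sqrt\delta$. Call $x$ \emph{regular} if, given $x$, each test fails with probability at most $\beta$. By Markov's inequality, all but a $\beta$ fraction of the $x$ are regular. Since $2\|A\cap B\|=\|A\|+\|B\|-\|A\oplus B\|$, every regular $x$ satisfies
\begin{equation}\label{eq:regular}
\|F(x)\|\ge s-3\Delta,\qquad\Pr_y\big[\|F(x)\cap F(y)\|>4.5\Delta\big]\le\beta .
\end{equation}

\subsection{Structure on the subsets of one vector}

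We first divide the image of a regular vector among its features.

\begin{lemma}\label{lem:local}
There is $M=O(\Delta)$, with $M\ge\Delta$, such that every regular $x$ has pairwise disjoint regions $A_1(x),\ldots,A_s(x)$ with the following properties, where $A_P=\bigcup_{i\in P}A_i$.
\begin{enumerate}
\item[(a)] With probability at least $1-13\beta$ over $S_1,S_2,S_3$, every $P\in\mathcal A$ satisfies
\[
\|F(x_P)\oplus A_P(x)\|\le M\quad\text{and}\quad\big|\,\|A_P(x)\|-|P|\,\big|\le M .
\]
In particular, both inequalities hold for $P=[s]$.
\item[(b)] $\|A_i(x)\|\le M$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f(P)=F(x_P)$.

\emph{Step 1: what the cube test implies.} Let $P,Q\in\mathcal A$ be disjoint, and let $a_1,a_2,b_1,b_2$ be the indicator functions of $f(P),f(Q),f(P\cup Q),\emptyset$. Integrate the identity
\[
(a_1+a_2-b_1-b_2)^2=\sum_{i,j}(a_i-b_j)^2-(a_1-a_2)^2-(b_1-b_2)^2 .
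\]
The right side becomes a signed sum of six distances, whose target values cancel. If the test passes, it is therefore at most $18\Delta$. The left side is integer-valued, so $f(P\cup Q)$ is the disjoint union of $f(P)$ and $f(Q)$ outside a region of length $18\Delta$. There are boundedly many pairs $P,Q$. Hence, if the test passes, then outside a region of length at most $\Gamma=O(\Delta)$ the map $f$ commutes with $\oplus$ and $\cap$ on $\mathcal A$.

\emph{Step 2: a linear approximation.} Below, $S,T,T'$ are independent uniform subsets of $[s]$. Fix $P$ and put $D_P(T)=f(P\oplus T)\oplus f(T)$. Both $(P\oplus T,T')$ and $(P\oplus T',T)$ are uniform pairs with sum $P\oplus T\oplus T'$. By Step~1, $\|D_P(T)\oplus D_P(T')\|\le2\Gamma$ with probability at least $1-2\beta$. Fixing a suitable $T'$ gives a region $\bar f(P)$ with
\[
\Pr_T\big[\|D_P(T)\oplus\bar f(P)\|>2\Gamma\big]\le2\beta .
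\]
We have $D_{P\oplus Q}(T)=D_P(Q\oplus T)\oplus D_Q(T)$ and $6\beta<1$. Thus
\[
\|\bar f(P\oplus Q)\oplus\bar f(P)\oplus\bar f(Q)\|\le6\Gamma\quad\text{for \emph{all} }P,Q .
\]
Apply Fact~\ref{f:blr} at each point and integrate. This gives regions $B_i$ such that $g(P)=\bigoplus_{i\in P}B_i$ satisfies $\E\|\bar f(S)\oplus g(S)\|\le6\Gamma$. Writing $P=(P\oplus S)\oplus S$ and averaging over $S$, we get $\|\bar f(P)\oplus g(P)\|\le18\Gamma$ for all $P$. Also $f(S)\approx D_S(T)\approx\bar f(S)$ with probability at least $1-3\beta$. Therefore
\begin{equation}\label{eq:linear}
\Pr_S[f(S)\approx g(S)]\ge1-3\beta .
\end{equation}

\emph{Step 3: disjointness.} Let $W$ be the region covered by at least two of the $B_i$. Let $V\subseteq W$ be the region on which $g(\mathrm{maj}(S_1,S_2,S_3))$ and $\mathrm{maj}(g(S_1),g(S_2),g(S_3))$ differ. The pointwise majority of the $S_i$ is uniform and can be written using $\oplus$ and $\cap$. By Step~1 and~\eqref{eq:linear}, $\|V\|=O(\Delta)$ with probability at least $1-13\beta$.

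For signs, $\mathrm{maj}(\sigma_1,\sigma_2,\sigma_3)=\frac12(\sigma_1+\sigma_2+\sigma_3-\sigma_1\sigma_2\sigma_3)$. So, at a point covered by exactly $k\ge2$ of the $B_i$, the two bits being compared, written as signs, have correlation $\frac12(3\cdot2^{-k}-(-2)^{-k})\le\frac14$. Such a point lies in $V$ with probability at least $3/8$. Hence $\frac38\|W\|\le O(\Delta)+13\beta\|W\|$, and $\|W\|=O(\Delta)$.

Set $A_i=B_i\setminus W$. With probability at least $1-13\beta$, the cube test passes and $f(P)\approx A_P$ for $P=S_1,S_2,S_3,[s]\setminus S_1$. These four sets generate $\mathcal A$ under $\oplus$ and $\cap$, and $P\mapsto A_P$ commutes with both operations. So $f(P)\approx A_P$ throughout $\mathcal A$. Accuracy of $(P,\emptyset)$ completes (a).

Since $26\beta<1$, for each $i$ there is a set $S$ such that the length estimate in (a) holds for both $S$ and $S\oplus\{i\}$. Thus $\|A_i\|\le1+O(\Delta)$, and (b) follows after enlarging $M$.
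\end{proof}

\subsection{One codeword for each feature}

The region $A_i(x)$ may depend on all of $x$. We next replace it by a region that depends only on $i$ and $x_i$.

\begin{lemma}\label{lem:global}
There are $K=O(\Delta)$ with $K\ge2M$, regions $\Psi_i(a)$ of length at most $K$ for $i\in[s]$ and $a\in[n]$, and a set $\mathcal G$ of regular tuples with $\Pr[x\in\mathcal G]\ge0.999$, such that
\[
\int\Big|\mathbf1_{F(x)}-\sum_i\mathbf1_{\Psi_i(x_i)}\Big|\le K\qquad\text{for all }x\in\mathcal G .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: neighbouring tuples agree.} Let $R=S_1\cap S_2$. Obtain $x'$ from $x$ by resampling the entries outside $R$, so that $x'$ is distributed as $x^{(1/4)}$. Call $(x,x',R)$ \emph{consistent} if both tuples are regular and
\[
\sum_{i\in R}\|A_i(x)\oplus A_i(x')\|\le16M .
\]
Put $P=R\cap S_3$. Each of $x,x'$ is uniform and independent of $(S_1,S_2,S_3)$, and $F(x_P)=F(x'_P)$. By Lemma~\ref{lem:local}, the probability that both are regular and $\|A_P(x)\oplus A_P(x')\|>2M$ is at most $26\beta$.

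Now fix an inconsistent triple with $x,x'$ regular, and let $U=\bigcup_{i\in R}(A_i(x)\oplus A_i(x'))$. A point lies in at most two terms of this union, so $\|U\|>8M$. Over the choice of $S_3$, each point of $U$ lies in $A_P(x)\oplus A_P(x')\subseteq U$ with probability $1/2$. This region therefore has length greater than $\|U\|/4>2M$ with probability at least $1/3$. It follows that a triple is inconsistent with probability at most $2\beta+3\cdot26\beta=80\beta$.

\emph{Step 2: pruning.} Start with $\mathcal B=\emptyset$. While some $x\notin\mathcal B$ satisfies
\[
\Pr[(x,x',R)\text{ is inconsistent or }x'\in\mathcal B\mid x]>1/4,
\]
add it to $\mathcal B$. At any stage let $b=\Pr[x\in\mathcal B]$. The pair $(x,x')$ is exchangeable, so the probability that both are in $\mathcal B$ and $x'$ was added first is at most $\frac12\Pr[x,x'\in\mathcal B]$. By Fact~\ref{f:gap},
\[
\frac b4\le80\beta+\frac12\Big(\frac b4+\frac{3b^2}4\Big),\qquad\text{that is,}\qquad b(1-3b)\le640\beta .
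\]
So $b$ never lies in $(1280\beta,1/6]$. It grows in steps of $n^{-s}\le1/12$, and $1280\beta<1/12$. The process therefore stops with $b\le1280\beta$. Let $\mathcal C$ be the complement of the final $\mathcal B$. Call a triple \emph{good} if it is consistent and $x'\in\mathcal C$. Given any $x\in\mathcal C$, the triple is good with probability at least $3/4$. In particular, $x$ is regular.

\emph{Step 3: majority.} Let $\Psi_i(a)$ consist of the points that lie in $A_i(x)$ for more than half of the $x\in\mathcal C$ with $x_i=a$. It is empty if there are no such $x$. By Lemma~\ref{lem:local}(b), $\|\Psi_i(a)\|\le2M$. Define
\[
E_i(x)=A_i(x)\oplus\Psi_i(x_i)\ \text{ for }x\in\mathcal C,\qquad E_i(x)=\emptyset\ \text{ otherwise}.
\]
Then $\|E_i(x)\|\le3M$. Put $\eta(x)=\sum_i\|E_i(x)\|$ and $\bar\eta=\E\,\eta(x)$.

For any point $\omega$, the event $\omega\in E_i(x)$ has probability at most $1/2$ given $x_i$. Condition on $x_i$ and on $i\in R$, and apply Fact~\ref{f:gap} to the other entries. This gives
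\[
\Pr[i\in R,\ \omega\in E_i(x)\setminus E_i(x')]\ge\tfrac14\cdot\tfrac38\Pr[\omega\in E_i(x)].
\]
Hence $Y=\sum_{i\in R}\|E_i(x)\setminus E_i(x')\|$ has mean at least $3\bar\eta/32$.

We also bound this mean from above. If $x\notin\mathcal C$, then $Y=0$. Fix $x\in\mathcal C$. On a good triple, $Y\le16M$. In every case $Y\le\sum_{i\in R}\|E_i(x)\|$, a sum with mean $\eta(x)/4$ and variance at most $M\eta(x)$. The triples that are not good have probability at most $1/4$, so they contribute at most $\eta(x)/16+\sqrt{M\eta(x)}$. Averaging over $x$,
\[
\tfrac3{32}\bar\eta\le16M+\tfrac1{16}\bar\eta+\sqrt{M\bar\eta},
\]
and so $\bar\eta=O(M)$. Take $\mathcal G=\{x\in\mathcal C:\eta(x)\le2000\bar\eta\}$. It has probability at least $1-1280\beta-1/2000\ge0.999$. On $\mathcal G$, the integral in the statement is at most $M+\eta(x)=O(\Delta)$.
\end{proof}

\subsection{Overlap of two images}

Inequality~\eqref{eq:regular} says nothing about the size of the overlap when the pair test fails. The codewords let us turn it into a bound on the whole tail. Put $J=17K=\Theta(\Delta)$.

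\begin{lemma}\label{lem:tail}
There is a non-empty set $\mathcal H$ of regular tuples with the following property. If $x,y$ are independent and uniform in $\mathcal H$, then $X=\|F(x)\cap F(y)\|$ satisfies
\[
\E X\le2J,\qquad\E\,e^{\theta X}\le3e^{\theta J}\quad\text{for }0<\theta\le\frac L{16J}.
\]
\end{lemma}

\begin{proof}
Let $q(y)=\sup_{0\le\rho\le1}\Pr[y^{(\rho)}\notin\mathcal G\mid y]$ and $\mathcal H=\{y\in\mathcal G:q(y)\le1/4\}$. Give the indices independent uniform labels in $[0,1]$, and at time $\rho$ reveal the entries of a uniform $y$ whose labels are at most $\rho$. For fixed labels, the conditional probability that $y\notin\mathcal G$ is a martingale. Its average over the labels is $\Pr[y^{(\rho)}\notin\mathcal G\mid y]$. Doob's $L_2$ inequality and convexity give $\E\,q(y)^2\le4\cdot0.001$. Thus $\Pr[y\in\mathcal H]\ge0.999-0.064>1/2$.

Fix $x\in\mathcal H$ and a real number $k\ge1$. Suppose that $U=\{y\in\mathcal H:\|F(x)\cap F(y)\|\ge kJ\}$ is non-empty. Define
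\[
Z(y)=\sum_i\|F(x)\cap\Psi_i(y_i)\|.
\]
Its terms lie in $[0,K]$, and on $\mathcal G$ it is within $K$ of $\|F(x)\cap F(y)\|$. So $Z\ge16kK$ on $U$.

Draw $y$ uniformly from $U$, and let $y'=y^{(1/k)}$. Given $y$, the sum of the retained terms of $Z(y)$ has mean $m\ge16K$ and variance at most $Km$. By Chebyshev's inequality, $Z(y')\ge8K$ with probability at least $3/4$. Also $y'\in\mathcal G$ with probability at least $3/4$, because $y\in\mathcal H$. Therefore $\|F(x)\cap F(y')\|\ge7K>4.5\Delta$ with probability at least $1/2$. By~\eqref{eq:regular} and Fact~\ref{f:kl},
\[
\frac12\ln\frac1{4\beta}\le\KL(y')\le\frac1k\KL(y)=\frac1k\ln\frac{n^s}{|U|}.
\]
For small $\delta$ we have $4\beta\le\delta^{1/4}$, so $|U|/n^s\le e^{-kL/8}$.

Consequently $\Pr[X\ge kJ]\le2e^{-kL/8}$ for all $k\ge1$. Integrating gives $\E X\le2J$, since we may assume $L\ge16$. For $\theta J\le L/16$ it also gives
\[
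\E\,e^{\theta X}\le e^{\theta J}+2\theta J\int_1^\infty e^{-kL/16}\,dk\le e^{\theta J}+2\le3e^{\theta J}.\qedhere
\]
\end{proof}

\subsection{Counting the coordinates}

From now on $x,y$ are independent and uniform in $\mathcal H$. Define the height
\begin{equation}\label{eq:H}
H=\frac{s^2}{64dJ}.
\end{equation}
To bound $d$ from below, we bound $H$ from above. Let $\nu(\omega)=\Pr[\omega\in F(x)]$, so that $\int\nu^2=\E X\le2J$. By Cauchy--Schwarz, the expected length of $F(x)$ below height $H$ is at most $\sqrt{2dH\cdot2J}=s/4$. With~\eqref{eq:regular}, this gives
\begin{equation}\label{eq:tall}
\E\sum_j(F_j(x)-H)_+\ge s/2 .
\end{equation}
Thus small dimension forces tall columns. We show that tall columns cause two kinds of error. The first is that they weight the features unevenly.

\begin{lemma}\label{lem:uneven}
$H\le2M$, and $H=O\big(1+\Delta^2/(sL)\big)$.
\end{lemma}

\begin{proof}
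Fix $x\in\mathcal H$ for which the sum in~\eqref{eq:tall} is at least $s/2$. Let $\lambda_i=\|A_i(x)\|$, and let $m_{ij}$ be the length of $A_i(x)$ in column $j$. Put $m_j(S)=\sum_{i\in S}m_{ij}$ and $m_j=m_j([s])$. By Lemma~\ref{lem:local},
\[
\sum_i\lambda_i\le2s,\qquad\sum_{j:\,m_j>H}m_j\ge s/2-M .
\]

Let $S$ be a uniform subset of $[s]$, with complement $\bar S$. In each column, the regions $F(x_S)$ and $F(x_{\bar S})$ are nested, whereas $A_S$ and $A_{\bar S}$ are disjoint. If $F(x_S)\subseteq F(x_{\bar S})$ in a column, then every point of $A_S$ in that column lies in $A_S\oplus F(x_S)$ or in $A_{\bar S}\oplus F(x_{\bar S})$. The other case is symmetric. Hence $\sum_j\min\{m_j(S),m_j(\bar S)\}\le2M$ with probability at least $1-13\beta$. This sum never exceeds $s$. Using $\min\{a,b\}\ge ab/(a+b)$ and omitting empty columns,
\[
2M+13\beta s\ \ge\ \E\sum_j\frac{m_j(S)m_j(\bar S)}{m_j}\ =\ \frac14\sum_{i,j}m_{ij}\Big(1-\frac{m_{ij}}{m_j}\Big).
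\]
Let $I=\{i:\lambda_i\ge H/2\}$. If $i\notin I$ and $m_j>H$, the last factor is at least $1/2$. Therefore
\[
\sum_{i\in I}\lambda_i\ge s/2-M-8(2M+13\beta s)\ge s/4,\qquad|I|\le4s/H .
\]
In particular $I\ne\emptyset$, and Lemma~\ref{lem:local}(b) gives $H\le2M$.

For the second claim we may assume $H\ge4$. With $a_i=\lambda_i-1$, we then have $\sum_{i\in I}a_i\ge s/8$. Let $\sigma_i$ be $1$ on $S$ and $-1$ on $\bar S$. With probability at least $1-13\beta$,
\[
\sum_i\sigma_ia_i=(\|A_S\|-|S|)-(\|A_{\bar S}\|-|\bar S|)\le2M .
\]
Apply Fact~\ref{f:ms} with $r^2=L/(4C_1)$. For small $\delta$ we have $\delta^{1/4}/C_1>13\beta$, so $\mathcal K(a,r)\le2C_1M$. For a minimising decomposition $a=a'+a''$,
\[
\frac s8\le\|a'\|_1+\sqrt{|I|}\,\|a''\|_2\le2C_1M\Big(1+\frac{\sqrt{4s/H}}r\Big).
\]
Since $\Delta/s$ is small, $2C_1M\le s/16$. Rearranging gives $H=O(M^2/(sL))$.
\end{proof}

The second kind of error is that a few collisions between tall columns already make a large overlap.

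\begin{lemma}\label{lem:collide}
$H<160J/L$.
\end{lemma}

\begin{proof}
Let $C(x)$ be the set of pairs $(j,k)$, with $k\ge0$ an integer, such that $2^kH\le F_j(x)<2^{k+1}H$. Only finitely many pairs occur. Give $(j,k)$ the weight $2^k$, and write $w(\cdot)$ for total weight. Then $X\ge H\,w(C(x)\cap C(y))$. By~\eqref{eq:tall}, $\E\,w(C(x))\ge s/(4H)$.

Put $\alpha=30J/s\le1$. For a set $Q$ of pairs, define
\[
p_Q=\Pr[Q\subseteq C(x)],\qquad a_Q=\prod_{(j,k)\in Q}\big(e^{\alpha2^k}-1\big),\qquad b_Q=\prod_{(j,k)\in Q}\big(e^{10\cdot2^k}-1\big).
\]
Expanding products gives $\E\,e^{\alpha w(C(x))}=\sum_Qa_Qp_Q$ and $\E\,e^{10X/H}\ge\sum_Qb_Qp_Q^2$. By Jensen's inequality and Cauchy--Schwarz,
\[
e^{15J/H}=e^{\alpha s/(2H)}\le\Big(\sum_Qa_Qp_Q\Big)^2\le\E\,e^{10X/H}\cdot\sum_Q\frac{a_Q^2}{b_Q}.
\]
We have $e^{\alpha2^k}-1\le\alpha e^{2^k}$ and $e^{10\cdot2^k}-1\ge\frac12e^{10\cdot2^k}$. The last sum factorises over pairs, so by~\eqref{eq:H},
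\[
\ln\sum_Q\frac{a_Q^2}{b_Q}\le2d\sum_{k\ge0}2\alpha^2e^{-8\cdot2^k}\le8e^{-8}d\alpha^2\le\frac JH .
\]
Thus $\E\,e^{10X/H}\ge e^{14J/H}$. If $H\ge160J/L$, then Lemma~\ref{lem:tail} applies with $\theta=10/H$ and yields $e^{4J/H}\le3$. This is impossible, since $H\le2M\le J$.
\end{proof}

Substituting Lemmas~\ref{lem:uneven} and~\ref{lem:collide} into~\eqref{eq:H}, we find
\[
d=\frac{s^2}{64JH}=\Omega\Big(\frac{s^2}\Delta\max\Big\{\min\Big\{1,\frac{sL}{\Delta^2}\Big\},\frac L\Delta\Big\}\Big)=\Omega(d^*).
\]
This proves that Theorem~\ref{thm:upper} is optimal.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\delta_0>0$ with the following property. Let $1\le\Delta\le c_0s$, $0<\delta\le\delta_0$, $c\ge1$ and $n\ge6\delta^{-1/\Delta}s^2/\Delta$. Then every $(\Delta,\delta)$-embedding into $\mathbb R^d$ has
\[
d\ge c_0\Big(\min\Big\{\frac{s^2}\Delta,\frac{s^3\ln(1/\delta)}{\Delta^3}\Big\}+\frac{s^2\ln(1/\delta)}{\Delta^2}\Big).
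\]
\end{theorem}

When $L\le\Delta$, the condition $n\ge17s^2/\Delta$ suffices. This includes the setting of Corollary~\ref{cor}. For small $\delta$ and $L/s$, its dimension $\Theta(s^{3/2}/\sqrt L)$ is therefore optimal as soon as $n$ exceeds that dimension by a constant factor.

\section{Conclusion}\label{sec:conclusion}

We strengthened the guarantee of \cabin and \cham to one about the Hamming distance of the sketches themselves, reduced the dimension by a factor of order $\ln(1/\delta)$, and extended the result to every additive error from $1$ to $s$. For $\Delta/s$ and $\delta$ below absolute constants, the resulting dimension is optimal up to a constant among all data-independent embeddings into $\ell_1$.

Several questions remain. We have not optimised the constants in the lower bound, and the leading constant is unknown. The optimal dimension when $n$ is below the threshold in Theorem~\ref{thm:lower}, which includes the case $\delta=0$, is not determined here. Finally, our analysis of \capar assumes fully random maps, and it would be useful to know how little independence suffices.

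\end{document}
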